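# Load Shedding Can Destabilize Current-Sharing DC Microgrids: Sharp Tolerance and Derating Laws for Exponential Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a DC microgrid under consensus-based current sharing and voltage balancing keeps a stable operating point when its demand is reduced. The loads are purely exponential, with a common exponent $r\in[0,1)$. On every connected network, some reduction destroys stability, and we determine the worst-case size of this effect. Suppose that $N$ equally rated units operate in a fixed voltage band, at a fraction $\Theta<1$ of the small-signal limit. Then all relative demand changes up to $N^{-\kappa-o(1)}$ are tolerated, where $\kappa=(1-\sqrt{1-\Theta})/2$. The exponent is optimal, even when all demands are lowered by the same percentage. Moreover, dividing a stably supplied demand by $\big(\frac{2-r}{4(1-r)}V_+^{2-r}+o(1)\big)\ln N$, where $V_+>1$ bounds the per-unit voltages, ensures a stable operating point after every further reduction. This constant is also optimal. Both guarantees hold for all connected topologies and extend to unequal ratings.

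## I. Introduction

An islanded DC microgrid (DCmG) is supplied by several distributed generation units (DGUs), and none of them should carry more than its share of the load. Secondary controllers therefore make the DGU currents proportional to their ratings, while fixing an average of the bus voltages [1]–[3]. Individual voltages are then left to the network. Since consumers come and go, one would like a grid that supplies a given demand to supply every smaller one.

With fixed source voltages and constant-power loads, this is true. Following the solvability results of [4], [5], Jeeninga, De Persis, and van der Schaft showed that the feasible demands form a convex set, and that any demand below a feasible one is feasible [6], [7, Lemma 4.1]. Recent stability certificates use this property to cover a whole range of demands [8].

Less is known under secondary control. Nahata, Turan, and Ferrari-Trecate [1] showed that the steady states solve power-flow equations restricted to a hyperplane. They introduced exponential (E) loads in this setting, and proved stability when each load's negative incremental conductance is outweighed by a local resistive load. Later work designs references and controllers for given loads [9], or relates stability to a bordered power-flow determinant under economic dispatch [10]. These results do not say what stability at one demand implies about a smaller demand. In AC grids, adverse effects of load shedding have been reported at low-voltage equilibria with reversed power flow [11], and Braess-type effects of added lines are well known [12]. We are not aware of worst-case bounds on the effect of shedding under current sharing.

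### A. Paper Contributions

We work with the closed loop of [1] and purely exponential loads of exponent $r\in[0,1)$. There are three contributions.

First, on every connected network, lowering the demand can destroy the stable operating point. On the other hand, an explicit path to zero demand always preserves it.

Second, we find the exact exponent of the relative demand change that all networks tolerate, given their size, voltage band, and loading (Theorems IV.1 and V.1). The worst case is attained by *uniform* shedding. For example, there are large grids at half of their small-signal limit, with all voltages within 1% of nominal, that have no stable operating point once every demand is lowered by the same amount between 1% and 99%.

Third, we find the asymptotically exact derating that protects a stable demand against all reductions (Theorems IV.2 and V.1). For $N$ equally rated DGUs with constant-power loads, it is $(\frac12+o(1))V_+^2\ln N$.

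Several tools are borrowed. Uniqueness through the convexity domain of an energy function follows [13]. Testing a stability inequality with a nonlinear function of the solution goes back to Crandall and Rabinowitz [14]. The number $2/(1-\sqrt{1-\Theta})$ is the known endpoint of the $L^p$ theory of form-bounded potentials [15], and Hardy's inequality plays an extremal role for stable solutions in [16]. Theorem IV.2 is similar in spirit to Vogt's comparison of the torsion function with the lowest eigenvalue [17]. What is new here is the pair of sharp laws for the constrained nonlinear network problem, whose solutions are not monotone in the demand.

Section II describes the model, and Section III gives the qualitative results. Section IV proves the two guarantees, and Section V their sharpness. Sections VI and VII contain examples and conclusions.

### B. Preliminaries and notation

*Vectors:* Inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $[x]$ is the diagonal matrix with diagonal $x$. For $\nu\ge0$ we write $\|x\|_\nu^2=\sum_i\nu_ix_i^2$, $\nu(A)=\sum_{i\in A}\nu_i$, and $\bar\nu=\mathbf 1^T\nu$.

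*Graphs:* The Laplacian $\mathcal L$ of a graph with conductances $g_{ij}$ satisfies
$$x^T\mathcal Ly=\sum_{\{i,j\}}g_{ij}(x_i-x_j)(y_i-y_j).$$
We put $\|x\|_{\mathcal L}^2=x^T\mathcal Lx$. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. We use Hardy's inequality in its dual form [18, Theorem 331]:
$$\sum_{k=1}^m(x_k-x_{m+1})^2\le4\sum_{k=1}^mk^2(x_k-x_{k+1})^2.\tag{1}$$

## II. DCmG Model and Operating Points

*Network and loads:* The DCmG is a connected graph on $N\ge2$ buses, each with a DGU and a load. Its incidence matrix is $B$. The positive diagonal matrices $R$, $L$, and $C_t$ hold the line resistances, line inductances, and bus capacitances, and $\mathcal L=BR^{-1}B^T$. From the DGU ratings $I_t^s>0$ we form
$$w=I_t^s/(\mathbf 1^TI_t^s),\qquad n=1/\min_iw_i,\qquad H=\{x:w^Tx=0\}.$$
Thus $n\ge N$, with equality for equal ratings. Voltages are in per unit, so that $w^TV_{ref}=1$.

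**Assumption II.1.** Load $i$ draws the current $J_i=P_iV_i^{r-1}$, with $P_i\ge0$ and a common exponent $r\in[0,1)$.

We call $P$ the *demand* and set $a=1-r\in(0,1]$. Constant-power loads correspond to $r=0$.

*Closed loop:* With the controllers of [1], the dynamics are
$$\begin{aligned}
C_t\dot V&=I_t-J-BI, & L\dot I&=B^TV-RI,\\
\dot I_t&=[\alpha](V+\omega)+[\beta]I_t+[\gamma]v,\quad & \dot v&=V_{ref}-V-\omega,\\
\dot\Omega&=T^TI_t, & \omega&=T\Omega,
\end{aligned}\tag{2}$$
where $T=[I_t^s]^{-1}\mathcal L_c$. A *tuning* consists of the Laplacian $\mathcal L_c$ of a connected communication graph and of gains with $\alpha_i<0$, $\beta_i<0$, and $0<\gamma_i<\alpha_i\beta_i$. The sum $\mathbf 1^T\Omega$ is conserved, and we fix its value.

By [1, Lemma III.1] and its proof, the equilibria with $V>0$ correspond to the solutions of
$$\mathcal LV+J=Sw,\qquad w^TV=1,\qquad V>0,\tag{3}$$
where $S=\mathbf 1^TJ$ is the total current.

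**Definition II.1. (Loading and supportability).** A solution $V$ of (3) is an *operating point* of $P$. Its *loading* is
$$\theta=\max_{x\in H\setminus\{0\}}\frac{\|x\|_\mu^2}{\|x\|_{\mathcal L}^2},\qquad\text{where }\ \mu_i=aP_iV_i^{-1-a}=\frac{aJ_i}{V_i}.$$
The operating point is *stable* if $\theta<1$. A demand is *supportable* if it has a stable operating point.

The loading compares the negative incremental conductances $-\mu_i$ of the loads with the conductances of the lines. The next lemma justifies the terminology. It uses standard arguments, given in the Appendix, and we claim no novelty for it.

**Lemma II.1.** If $\theta<1$, some tuning makes the equilibrium of (2) locally exponentially stable. If $\theta=1$, no tuning does. If $\theta>1$, the equilibrium is unstable under every tuning.

## III. Load Shedding Under Secondary Control

### A. Problem formulation

Let $P$ be supportable. We ask three questions.

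1. Is every demand $P'\le P$ supportable?
2. How large a relative change of $P$ is certain to be tolerated?
3. By what factor $\rho$ must $P$ be divided so that every demand $P'\le P/\rho$ is supportable?

### B. Analysis of operating points

The operating points of $P$ are the critical points, on $\{V>0:w^TV=1\}$, of the co-content
$$\Phi_P(V)=\tfrac12\|V\|_{\mathcal L}^2+\sum_iP_i\int_1^{V_i}\tau^{-a}\,d\tau .$$
Its Hessian $\mathcal L-[\mu]$ is positive definite on $H$ exactly when $\theta<1$.

**Lemma III.1.**

1) A demand has at most one operating point of loading at most $1$.

2) Let $V$ be an operating point of $P$ with loading at most $\Theta<1$, and let $t\in[0,1]$. If $V'$ is an operating point of $tP$ with loading at most $1$, then
$$\|V-V'\|_{\mathcal L}\le\frac{2(1-t)}{1-\Theta}\|V\|_{\mathcal L}.$$

3) Let $P(t)$, $t\in[0,1]$, be a continuous path of demands. Let $\mathcal U$ be an open set whose closure lies in $\{V\ge b\mathbf 1\}$ for some $b>0$. Suppose that $P(0)$ has an operating point in $\mathcal U$, and that every operating point of any $P(t)$ in the closure of $\mathcal U$ is stable and lies in $\mathcal U$. Then $P(1)$ is supportable.

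*Proof.* *Statement 1):* Let $V$ and $V+x$ be two such points, with $x\ne0$, and put $\varphi(\tau)=\Phi_P(V+\tau x)$. The function
$$\varphi''(\tau)=\|x\|_{\mathcal L}^2-\sum_iaP_i(V_i+\tau x_i)^{-1-a}x_i^2$$
is either strictly concave or a positive constant. It is nonnegative at $0$ and $1$, hence positive in between. This contradicts $\varphi'(0)=\varphi'(1)=0$.

*Statement 2):* Take $x=V'-V$ and $\varphi(\tau)=\Phi_{tP}(V+\tau x)$. Then $\varphi''$ is concave, $\varphi''(0)\ge(1-\Theta)\|x\|_{\mathcal L}^2$, and $\varphi''(1)\ge0$. By (3), $\varphi'(1)=0$ and $\varphi'(0)=(1-t)x^T\mathcal LV$. Therefore
$$\tfrac12(1-\Theta)\|x\|_{\mathcal L}^2\le-\varphi'(0)\le(1-t)\|x\|_{\mathcal L}\|V\|_{\mathcal L}.$$

*Statement 3):* Consider the set of $t$ for which $P(t)$ has an operating point in $\mathcal U$. It is open by the implicit function theorem. It is closed by the hypothesis and the compactness of $\{V\ge b\mathbf 1:w^TV=1\}$. ∎

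The first question has a negative answer on every network.

**Theorem III.1. (Unsafe and safe shedding).**

1) Every DCmG has demands $P'\le P$ such that $P$ has the stable operating point $V=\mathbf 1$, while $P'$ is not supportable.

2) Let $V$ be a stable operating point of $P$, with load currents $J$. Then all demands on the path
$$P_i(t)=tJ_i(1-t+tV_i)^a,\qquad t\in[0,1],$$
which joins $0$ to $P$, are supportable. If $V\ge\frac a{1+a}\mathbf 1$, each $P_i(t)$ is nondecreasing in $t$.

*Proof.* *Statement 1):* Let $\lambda>0$ be the minimum of $\|x\|_{\mathcal L}^2/\|x\|_w^2$ on $H\setminus\{0\}$. The demand $pw$ has the operating point $\mathbf 1$, which is stable for $p<\lambda/a$.

A minimizer $\xi$ satisfies $\mathcal L\xi=\lambda[w]\xi$, because summing the rows shows that the multiplier of the constraint $w^T\xi=0$ vanishes. Normalize it so that $\max_i\xi_i=\|\xi\|_\infty=1$. For $t\in[0,1)$, the vectors $V=\mathbf 1-t\xi$ and $J=\lambda t[w](\mathbf 1+\xi)\ge0$ solve (3). Their demand satisfies
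$$\frac{P'_i(t)}{\lambda w_i}<(1+t\xi_i)(1-t\xi_i)^a\le\frac1a\Big(\frac{2a}{1+a}\Big)^{1+a}\le\frac1a .$$
The loading is continuous in $t$ and vanishes at $t=0$. It diverges as $t\to1$, since $\mu_i\to\infty$ wherever $\xi_i=1$. Hence it equals $1$ at some $t^*$, and $P'(t^*)$ is not supportable by Lemma III.1. Finally, $P'(t^*)\le pw$ for some $p<\lambda/a$.

*Statement 2):* The voltages $(1-t)\mathbf 1+tV$ and currents $tJ$ solve (3) for $P(t)$. They are stable because $atJ_i/(1-t+tV_i)\le aJ_i/V_i$. The derivative of $P_i(t)$ is a nonnegative multiple of $1+(1+a)t(V_i-1)$, which gives the last claim. ∎

**Remark III.1. (Existence and stability).** If $r=0$ and $P>0$, then $\Phi_P\to-\infty$ at the boundary of its bounded domain. It therefore has a maximum, and (3) is solvable however large $P$ is. In this case an operating point always exists, and only a stable one can be lost.

## IV. Tolerance and Derating on Arbitrary Networks

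Stability is an inequality between quadratic forms, whereas we need to control the voltage at every bus. Two lemmas provide the link. The first shows that stability bounds the generated currents as well as the consumed ones.

**Lemma IV.1.** At a stable operating point with $V\le V_+\mathbf 1$,
$$S\|x\|_w^2\le\frac{1+a}aV_+\|x\|_{\mathcal L}^2\qquad\text{for all }x\in H.$$

*Proof.* On each line,
$$(x_i-x_j)^2-(V_i-V_j)\Big(\frac{x_i^2}{V_i}-\frac{x_j^2}{V_j}\Big)=V_iV_j\Big(\frac{x_i}{V_i}-\frac{x_j}{V_j}\Big)^2\ge0 .$$
Summation gives $\sum_i(\mathcal LV)_ix_i^2/V_i\le\|x\|_{\mathcal L}^2$. By (3),
$$S\sum_i\frac{w_ix_i^2}{V_i}\le\|x\|_{\mathcal L}^2+\frac1a\|x\|_\mu^2\le\frac{1+a}a\|x\|_{\mathcal L}^2.\qquad∎$$

**Lemma IV.2.** Let $\nu>0$ satisfy, for some $\vartheta,\sigma>0$,
$$\|x\|_\nu^2\le\vartheta\|x\|_{\mathcal L}^2\ \text{ for all }x\in H,\qquad\nu\ge\sigma\bar\nu w.\tag{4}$$
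Let $z\in\mathbb R^N$ and $A=\{i:z_i>0\}$, with $\nu(A)\le\eta\sigma\bar\nu$ for some $\eta\in(0,1)$. Suppose that $(\mathcal Lz)_i\le\nu_if(z_i)$ for $i\in A$, where $f$ is positive and $C^1$ on $[0,\max_iz_i]$ and $f'\le\ell$. If $2q>\ell\ge0$ and
$$\chi:=\frac q{1-\eta}\sqrt{\frac{\vartheta}{2q-\ell}}<1,$$
then
$$2q\int_0^{z_i}\frac{d\tau}{f(\tau)}\le\ln\frac n{(1-\chi)^2}\qquad\text{for all }i\in A.\tag{5}$$

*Proof.* For $u\in[0,\max_iz_i]$ define
$$E(u)=\exp\Big(q\int_0^u\frac{d\tau}{f(\tau)}\Big),\qquad\psi(u)=\int_0^uE'(\tau)^2\,d\tau,$$
and set $E=1$, $\psi=0$ for $u<0$. We have
$$\Big(\frac{E^2}f\Big)'=(2q-f')\frac{E^2}{f^2}\ge\frac{2q-\ell}{q^2}(E')^2,$$
so $\psi f\le\frac{q^2}{2q-\ell}E^2$ for $u\ge0$.

Let $y_i=E(z_i)-1$ and $X^2=\sum_{i\in A}\nu_iE(z_i)^2$. The Cauchy–Schwarz inequality gives $(y_i-y_j)^2\le(z_i-z_j)(\psi(z_i)-\psi(z_j))$. Hence
$$\|y\|_{\mathcal L}^2\le\sum_{i\in A}\psi(z_i)(\mathcal Lz)_i\le\frac{q^2}{2q-\ell}X^2.\tag{6}$$

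The vector $y$ vanishes outside $A$, so (4) yields $|w^Ty|\le\sqrt{\nu(A)}\,\|y\|_\nu/(\sigma\bar\nu)$. Apply the triangle inequality on $A$, and then (4) to $y-(w^Ty)\mathbf 1\in H$:
$$\|y\|_\nu\le\sqrt\vartheta\,\|y\|_{\mathcal L}+|w^Ty|\sqrt{\nu(A)}\le\sqrt\vartheta\,\|y\|_{\mathcal L}+\eta\|y\|_\nu .$$
Together with (6), this gives $\|y\|_\nu\le\chi X$. Since $X\le\|y\|_\nu+\sqrt{\nu(A)}$, we obtain $X^2\le\sigma\bar\nu/(1-\chi)^2$. Finally, $\nu_i\ge\sigma\bar\nu/n$, so $E(z_i)^2\le n/(1-\chi)^2$. This is (5). ∎

We can now answer the second question.

**Theorem IV.1. (Tolerance).** Fix $\Theta\in(0,1)$, $0<V_-<1<V_+$, and
$$s>\kappa:=\frac{1-\sqrt{1-\Theta}}2 .$$
There is $c>0$, depending only on $r,\Theta,V_-,V_+,s$, such that the following holds in every DCmG. If $P$ has an operating point $V\in[V_-,V_+]^N$ of loading at most $\Theta$, then every demand $P'$ with
$$|P'_i-P_i|\le cn^{-s}P_i\quad\text{for all }i$$
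is supportable.

*Proof.* We may assume $s<1/2$ and $P\ne0$. Then $\Theta<4s(1-s)<1$. Put $c_\eta=(1+\eta)(1-\eta)^{-1-a}$, and fix $\eta\in(0,1)$ so small that
$$\vartheta:=c_\eta\Theta+\eta(1+a)\frac{V_+}{V_-}<4s(1-s)(1-\eta)^2.\tag{7}$$
Let $\nu=c_\eta\mu+\eta\bar\mu w$, with $\mu$ evaluated at $V$. Since $\bar\mu\le aS/V_-$, Lemma IV.1 shows that (4) holds with this $\vartheta$ and $\sigma=\eta/(c_\eta+\eta)$.

Let $\delta=cn^{-s}$, where $c\le\eta$ is chosen below. We apply Lemma III.1, Statement 3), to the segment from $P$ to $P'$ and to $\mathcal U=\{V':\|V'-V\|_\infty<\eta V_-\}$. Let $V'$ be an operating point of a demand on the segment, lying in the closure of $\mathcal U$. Then $\mu'\le c_\eta\mu\le\nu$, so $V'$ is stable. It remains to prove $V'\in\mathcal U$.

Write $u=V-V'\in H$, $F=J'-J$, and $d=\delta V_+/a$. By (3) and the mean value theorem,
$$\mathcal Lu=F-(\mathbf 1^TF)w,\qquad|F_i|\le c_\eta\mu_i|u_i|+\delta J_i\le\nu_i(|u_i|+d).$$
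Multiplying the equation by $u^T$ gives $\vartheta^{-1}\|u\|_\nu^2\le\|u\|_\nu^2+d\sqrt{\bar\nu}\,\|u\|_\nu$. Consequently,
$$\|u\|_\nu\le\frac{\vartheta d\sqrt{\bar\nu}}{1-\vartheta},\qquad|\mathbf 1^TF|\le\frac{d\bar\nu}{1-\vartheta}.$$
Now use $\bar\nu w\le\nu/\sigma$ and Chebyshev's inequality. For a constant $K$ depending only on $\vartheta,\sigma,\eta$,
$$|(\mathcal Lu)_i|\le\nu_i(|u_i|+Kd),\qquad\nu(\{i:|u_i|>Kd\})\le\eta\sigma\bar\nu .$$

Apply Lemma IV.2 to $z=\pm u-Kd\mathbf 1$, with $f(\tau)=\tau+2Kd$, $\ell=1$, and $q=1/(2s)$. Here $q^2/(2q-1)=1/(4s(1-s))$, so $\chi<1$ by (7). From (5),
$$\|u\|_\infty\le2Kd\,(1-\chi)^{-2s}n^s=\frac{2KV_+}{a(1-\chi)^{2s}}\,c .$$
This is below $\eta V_-$ for a sufficiently small $c$ that depends only on the stated parameters. ∎

The same lemma, applied to the full load characteristic, answers the third question.

**Theorem IV.2. (Derating).** Fix $V_+>1$ and $\varepsilon>0$, and let
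$$\Lambda=\frac{2-r}{4(1-r)}V_+^{2-r}.$$
There is $n_0$, depending only on $r,V_+,\varepsilon$, such that the following holds in every DCmG with $n\ge n_0$. If $P$ has a stable operating point $V\le V_+\mathbf 1$, then every demand
$$P'\le\frac P{(1+\varepsilon)\Lambda\ln n}$$
is supportable.

*Proof.* Assume $P\ne0$. Fix $\eta\in(0,\frac12)$ so small that
$$Q:=\frac{(1+\varepsilon)(1-\eta)^3}{1+2\eta}\Big((1-\eta)^{1+a}-\eta^{1+a}\Big)>1,$$
and define
$$\nu=\frac{P+\eta SV_+^aw}{(1+\varepsilon)\Lambda\ln n}.$$
We have $P\le V_+^{1+a}\mu/a$ and $\mathbf 1^TP\le SV_+^a$. By stability and Lemma IV.1, (4) holds with
$$\vartheta=\frac{4(1+2\eta)}{(1+\varepsilon)(1+a)\ln n},\qquad\sigma=\frac\eta{1+\eta}.$$

We apply Lemma III.1, Statement 3), to the path $tP'$ and the set $\mathcal U=\{V'>\eta\mathbf 1\}$, starting from the operating point $\mathbf 1$ of the zero demand. Let $V'\ge\eta\mathbf 1$ be an operating point of $tP'\le\nu$. Its loading is at most $a\eta^{-1-a}\vartheta$, which is below $1$ for large $n$. It remains to exclude $V'_i=\eta$.

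The vector $u=\mathbf 1-V'\in H$ satisfies $\mathcal Lu=J'-S'w$. Therefore
$$\vartheta^{-1}\|u\|_\nu^2\le u^TJ'\le\eta^{-a}\sqrt{\bar\nu}\,\|u\|_\nu .$$
It follows that $\nu(\{i:u_i>\eta\})\le\vartheta^2\eta^{-2-2a}\bar\nu$, which is at most $\eta\sigma\bar\nu$ for large $n$.

Since $(\mathcal Lu)_i\le\nu_i(V'_i)^{-a}$, we can apply Lemma IV.2 to $z=u-\eta\mathbf 1$, with
$$f(\tau)=(1-\eta-\tau)^{-a},\qquad\ell=a\eta^{-1-a},\qquad q=2(1-\eta)^3/\vartheta .$$
Indeed, $\chi^2\to1-\eta$ as $n\to\infty$. If $V'_i=\eta$, then $z_i=1-2\eta$, and (5) reads $Q\ln n\le\ln n+O(1)$. This is false for large $n$. ∎

**Remark IV.1. (Dependence on the network).** The topology and the line resistances enter these theorems only through the loading and voltages of the initial operating point. The exponent $\kappa$ does not depend on $r$ or on the voltage band. It is about $\Theta/4$ for small $\Theta$, equals $0.146\ldots$ at $\Theta=1/2$, and tends to $1/2$ as $\Theta\to1$.

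## V. Sharpness of the Bounds

### A. A tapered feeder

Fix $V_+>1$ and $\vartheta\in(0,1)$. For a large integer $n$, let
$$m=\lfloor n/\ln^4n\rfloor,\qquad h=\lfloor n/\ln^2n\rfloor,\qquad M=n-m-h,$$
$$e=\frac{\vartheta V_+}{4a},\qquad D=\frac{(V_+-1)n}M,\qquad g=\frac{he}D .$$
The *feeder* is the path on buses $1,\dots,m+2$. The line from $k$ to $k+1$ has conductance $k^2$ for $k\le m$, and the last line has conductance $g$. Its ratings and initial state are as follows.

| Bus | Rating $nw_i$ | Voltage $V_i^0$ | Load current $J_i^0$ |
|---|---|---|---|
| $1,\dots,m$ | $1$ | $V_+$ | $e$ |
| $m+1$ | $h$ | $V_+$ | $0$ |
| $m+2$ | $M$ | $V_+-D$ | $(M+h)e$ |

These values solve (3) with $S=ne$ and demand $P_i^0=J_i^0(V_i^0)^a$. Asymptotic notation refers to $n\to\infty$. Note that $D\to V_+-1$, that $V^0_{m+2}\to1$, and that $g/h$ tends to a positive constant.

**Lemma V.1.** On the feeder, uniformly over $x\in H$ with $\|x\|_{\mathcal L}=1$,
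$$x_{m+1}-x_{m+2}=O(h^{-1/2}),\qquad x_{m+2}=O(\sqrt h/n),\qquad\sum_{k\le m}x_k^2\le4+o(1).\tag{8}$$
The loading of $V^0$ is at most $\vartheta+o(1)$.

*Proof.* The first estimate follows from $g(x_{m+1}-x_{m+2})^2\le1$. By (1), $\sum_{k\le m}(x_k-x_{m+1})^2\le4$. The constraint $w^Tx=0$ reads
$$nx_{m+2}=-\sum_{k\le m}(x_k-x_{m+1})-(m+h)(x_{m+1}-x_{m+2}),$$
which gives the second estimate. Hence $mx_{m+1}^2=O(m/h)=o(1)$, and the third follows. For the loading, use $\mu_k=\vartheta/4$ for $k\le m$, $\mu_{m+1}=0$, and $\mu_{m+2}=O(n)$. ∎

The next lemma shows that a voltage drop at bus $m+1$ is amplified toward the tip of the feeder.

**Lemma V.2.** Let $0<s<1/2$ and $s(1-s)<b_0<1/4$. There is $c>0$ such that the following holds for all large $m$ and all $b\in[b_0,1/4)$. If $x_{m+1}\ge0$ and $(\mathcal Lx)_k\ge bx_k$ for $k\le m$, then
$$\max_{k\le m}x_k\ge cm^sx_{m+1}.$$

*Proof.* By (1), the leading $m\times m$ block of $\mathcal L-b\,\mathrm{Id}$ is positive definite, so its inverse is nonnegative. Hence $x_k\ge0$ and $(\mathcal Lx)_k\ge b_0x_k$ for $k\le m$.

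For a fixed $p$ and the sequence $y_k=k^{-p}$, Taylor expansion gives
$$(\mathcal Ly)_k=\big(p(1-p)+O(1/k)\big)y_k,\qquad k\le m.$$
Choose $k_0$, independent of $m$, such that for $k\ge k_0$ this coefficient is at most $b_0$ when $p=s$ and at least $b_0$ when $p=1/2$. Define
$$\zeta_k=\max\{0,\ k^{-s}-k_0^{1/2-s}k^{-1/2}\},$$
which is positive exactly for $k>k_0$. Then $(\mathcal L\zeta)_k\le b_0\zeta_k$ for all $k\le m$. For $k>k_0$ this follows from the choice of $k_0$. For $k\le k_0$ it holds because $\zeta_k=0$ and $\zeta\ge0$.

Nonnegativity of the inverse, now with $b_0$, gives $x_k\ge(x_{m+1}/\zeta_{m+1})\zeta_k$ for $k\le m$. Since $\zeta_{m+1}\le m^{-s}$, we may take $c=\zeta_{k_0+1}$. ∎

The two large units can be replaced by groups of equal ones.

**Lemma V.3.** The feeder can be converted into a DCmG of $N=n$ equally rated DGUs, in which buses $m+1$ and $m+2$ become groups that share the demand of the original bus equally, such that:

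1) $V^0$, extended as a constant on each group, is an operating point with unchanged loading;

2) if a demand has no operating point of loading at most $1$ on the feeder, it has none in the new DCmG.

*Proof.* Replace the two buses by groups of $h$ and $M$ buses of rating $1$. Divide each incident line equally among all pairs of new end buses. Within each group, join every pair of buses by a line of conductance $\Gamma$.

On vectors that are constant on the groups, equations (3) and both quadratic forms in Definition II.1 agree with those of the feeder. The complementary subspace consists of vectors supported on the groups with zero sum on each. By symmetry, the two subspaces are orthogonal for both forms at $V^0$. On the complement, the quotient defining the loading is at most $\max_i\mu_i/\Gamma$. A large $\Gamma$ therefore gives Statement 1).

By Lemma III.1, an operating point of loading at most $1$ is unique, and so is invariant under permutations within the groups. It thus defines an operating point of the feeder, with no larger loading. This proves Statement 2). ∎

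### B. Loss of the stable operating point

**Theorem V.1. (Optimality of $\kappa$ and $\Lambda$).** Fix $0<V_-<1<V_+$.

1) Let $\Theta,t_0\in(0,1)$ and $0<s<\kappa$, with $\kappa$ as in Theorem IV.1. For every sufficiently large $N$, there is a DCmG of $N$ equally rated DGUs and a demand $P$ with an operating point in $[V_-,V_+]^N$ of loading at most $\Theta$, such that
$$tP\ \text{ is not supportable for any }\ t\in[t_0,\,1-N^{-s}].$$

2) Let $\varepsilon\in(0,1)$. For every sufficiently large $N$, there is a DCmG of $N$ equally rated DGUs and a demand $P$ with a stable operating point in $[V_-,V_+]^N$, such that some demand
$$P'\le\frac P{(1-\varepsilon)\Lambda\ln N}$$
is not supportable.

In both cases, any operating point of the reduced demand has loading above $1$, and is therefore unstable under every tuning.

*Proof.* By Lemma V.3, it suffices to work on the feeder with $P=P^0$ and $n=N$.

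*Statement 1):* Choose $s_1\in(s,\kappa)$. Then choose $\vartheta<\Theta$ and $t_1\in(t_0,1)$ with $s_1(1-s_1)<t_1\vartheta/4$. By Lemma V.1, $V^0$ has loading at most $\Theta$ for large $n$.

Let $t\in[t_0,1-n^{-s}]$ and $\delta=1-t$. Suppose that $tP^0$ has an operating point $V'$ of loading at most $1$, with total current $ne'$. All estimates below are uniform in $t$.

Put $z=V^0-V'\in H$. Since $\|V^0\|_{\mathcal L}^2=gD^2=O(h)$, Lemma III.1 gives $\|z\|_{\mathcal L}=O(\delta\sqrt h)$. By (8),
$$z_{m+1}-z_{m+2}=O(\delta),\qquad z_{m+2}=O(\delta h/n),\qquad\sum_{k\le m}|z_k|=o(\delta h).\tag{9}$$
With $\Delta=te-e'$, the two instances of (3) yield
$$\mathcal L(z-\delta V^0)=J'-tJ^0+\Delta\,nw.\tag{10}$$
The last row of (10) is
$$g(z_{m+2}-z_{m+1}+\delta D)=J'_{m+2}-tJ^0_{m+2}+M\Delta .$$
By (9), its left side is $O(\delta h)$, and $J'_{m+2}-tJ^0_{m+2}=O(n|z_{m+2}|)=O(\delta h)$. Hence $\Delta=O(\delta h/n)=o(\delta)$.

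Let $b=t\vartheta/4$. For $k\le m$, convexity gives
$$J'_k-te=te\big((1-z_k/V_+)^{-a}-1\big)\ge bz_k.\tag{11}$$
Summing the first $m+1$ rows of (10), we find
$$g(z_{m+1}-z_{m+2}-\delta D)\ge b\sum_{k\le m}z_k+(m+h)\Delta .$$
The right side is $o(\delta h)$, so $z_{m+1}\ge\delta D-o(\delta)$.

Now set $x=z+(\Delta/b)\mathbf 1$. Since $(\mathcal LV^0)_k=0$ for $k\le m$, relations (10) and (11) give $(\mathcal Lx)_k\ge bx_k$ for these $k$. For large $n$ we also have
$$x_{m+1}\ge\tfrac12(V_+-1)\delta,\qquad\max_{k\le m}x_k\le V_++1,\tag{12}$$
where the second bound uses $V'>0$.

If $t\ge t_1$, Lemma V.2 with exponent $s_1$ and $b_0=t_1\vartheta/4$ bounds $\max_{k\le m}x_k$ below by a positive constant times $m^{s_1}n^{-s}$. If $t<t_1$, fix $s_0\in(0,\frac12)$ with $s_0(1-s_0)<t_0\vartheta/4$. The lemma with $b_0=t_0\vartheta/4$ then gives a positive constant times $m^{s_0}(1-t_1)$. Both lower bounds diverge, contradicting (12).

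*Statement 2):* Choose $\vartheta\in(1-\varepsilon,1)$, so that $V^0$ is stable for large $n$. Let $P'$ vanish at buses $m+1$ and $m+2$, and for $k\le m$ let
$$P'_k=p:=\frac{P_k^0}{(1-\varepsilon)\Lambda\ln n}=\frac\vartheta{(1-\varepsilon)(1+a)\ln n}.$$
Suppose that $V$ is any operating point of $P'$, with load currents $J$ and total current $ne'>0$. The last row of (3) is $g(V_{m+2}-V_{m+1})=Me'$, and voltage balancing gives $V_{m+2}\le n/M$. Therefore $V_{m+1}\le1+o(1)$ and $e'=O(\ln^{-2}n)$.

Summing the first $k\le m$ rows of (3) gives
$$k^2(V_{k+1}-V_k)=\sum_{j\le k}(J_j-e').\tag{13}$$
In particular, $V_k\le V_{k+1}+e'/k$, so $V_k\le V_{m+1}+e'(1+\ln m)\le2$ for large $n$. Hence $J_k\ge p/2$, and $e'\le\eta_nJ_k$ with $\eta_n=2e'/p\to0$.

By (13), $V_k$ increases with $k$, so $J_j\ge J_k$ for $j\le k\le m$. Using (13) again,
$$V_{k+1}^{1+a}-V_k^{1+a}\ge(1+a)V_k^a(V_{k+1}-V_k)\ge\frac{(1+a)(1-\eta_n)p}k .$$
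Since $\ln m/\ln n\to1$, summation over $k\le m$ yields $V_{m+1}^{1+a}\ge\vartheta/(1-\varepsilon)-o(1)$. This contradicts $V_{m+1}\le1+o(1)$. ∎

**Remark V.1. (Why uniform shedding fails).** The tapered section is attached to a bus that exports current and therefore sits above the nominal voltage. Uniform shedding reduces the export and lowers that voltage by an amount of order $\delta$. The loads on the tapered section then draw more than their own DGUs are allowed to supply. The resulting import lowers their voltages further, and the drop is amplified by a factor of at least $m^{\kappa-o(1)}$ when $\delta$ is small. The path in Theorem III.1 avoids this by scaling the load currents, rather than the demands, uniformly.

## VI. Examples

Theorem V.1 is asymptotic, and its networks are large. Both kinds of unsafe shedding already occur with two buses, joined by a line of conductance $g$, and constant-power loads.

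### A. Unplugging a load

For equal ratings, write $V=(1+x,1-x)$. Then (3) becomes
$$4gx+\frac{P_1}{1+x}-\frac{P_2}{1-x}=0.$$
The demand $(p,p)$ has the operating point $x=0$, with loading $p/(2g)$. The demand $(0,p)$ requires $p=4gx(1-x)\le g$.

For instance, at 48 V with a 1 Ω line, two loads of 3 kW are supplied at a loading of about $0.65$. If one is unplugged, no operating point remains, because a single load is limited to 2304 W.

**Remark VI.1. (On the solvability condition of [1]).** The hypothesis of [1, Theorem III.1] bounds the norm of a vector $P_{cri}P$, which vanishes for the demand $(p,p)$. That theorem would then exclude all positive solutions other than $x=0$. However, $x=\pm\sqrt{1-p/(2g)}$ are also solutions for $0<p<2g$. Adding equal resistive loads of conductance $Y$ only replaces $g$ by $g+Y/2$. The entries of $P_{cri}$ have both signs, so the contraction argument needs the induced norm of the matrix $P_{cri}[P]$ instead. Our proofs do not use that theorem.

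### B. Uniform shedding

Take ratings in the ratio $1:3$, $g=18$, and $P=(33,95)$. With $V=(1+x,1-x/3)$, the operating points of $tP$ solve
$$32x(1+x)(3-x)=t(128x-4).$$
At $t=1$, the root $x=1/2$ has loading $14/15$, so $P$ is supportable. At $t=3/4$, the equation is $32x^2(x-2)=3$. Its only real root exceeds $2$, which gives $V_2<1/3$ and a loading above $2$. Thus lowering both demands by a quarter leaves no stable operating point.

## VII. Conclusions

Under current sharing and voltage balancing, a stable operating point at one demand does not guarantee one at a smaller demand. For purely exponential loads with a common exponent $r\in[0,1)$ and a fixed voltage band, the worst-case relative tolerance at loading $\Theta$ is $n^{-(1-\sqrt{1-\Theta})/2+o(1)}$. The worst-case derating factor is $(\Lambda+o(1))\ln n$.

The guarantees concern the existence of an operating point that a suitable tuning stabilizes. They do not bound the transient after a sudden load change. The corresponding laws for loads with constant-impedance or constant-current components, and for networks with bounded ratios of line conductances, are not addressed here.

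## Appendix: Proof of Lemma II.1

All variables now denote deviations in the linearization of (2). The matrix $T$ maps $\mathbf 1^\perp$ bijectively onto $H$, and $T^Tw=0$.

*Case $\theta>1$:* For real $s>0$, let $Z(s)$ be diagonal with positive entries $s(s-\beta_i)/(\gamma_i-\alpha_is)$. Eliminating all states except $V$ shows that $s$ is an eigenvalue whenever the symmetric matrix
$$Y(s)=sC_t-[\mu]+B(R+sL)^{-1}B^T+\big(Z(s)+TT^T/s\big)^{-1}$$
is singular. For $x\in H$, the last term contributes at most $s\,x^T(TT^T)^\dagger x$ to $x^TY(s)x$. Thus $Y(s)$ has a negative eigenvalue for small $s$. It is positive definite for large $s$, and hence singular at some $s>0$.

*Case $\theta=1$:* Some nonzero $x\in H$ satisfies $(\mathcal L-[\mu])x=cw$ for a scalar $c$. The choices
$$V=x,\quad I=R^{-1}B^Tx,\quad I_t=cw,\quad v=-[\gamma]^{-1}[\beta]I_t,\quad T\Omega=-x,\quad\mathbf 1^T\Omega=0$$
give an eigenvector with eigenvalue zero. This rules out exponential stability.

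*Case $\theta<1$:* We use the following fact twice [19, Ch. 2]. The system $\dot x=A_{11}x+A_{12}y$, $\tau\dot y=A_{21}x+A_{22}y$ is exponentially stable for small $\tau>0$ if $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz.

First set $\omega=0$. Take $k>\max_i\mu_i$ and the gains $\alpha_i=-k/\tau$, $\beta_i=-1/\tau$, $\gamma_i=1/\tau$, which are admissible for $\tau<k$. With $I_t$ as the fast variable, the reduced system is
$$C_t\dot V=-(k\,\mathrm{Id}-[\mu])V+v-BI,\qquad\dot v=-V,\qquad L\dot I=B^TV-RI.$$
It is asymptotically stable by LaSalle's principle applied to $V^TC_tV+v^Tv+I^TLI$. Fix a small $\tau$ for which the subsystem $(V,I_t,v,I)$ is stable.

Next replace $\mathcal L_c$ by $\varepsilon\mathcal L_c$ and put $\hat\Omega=\varepsilon\Omega$. With the original $T$, we have $\omega=T\hat\Omega$ and $\dot{\hat\Omega}=\varepsilon^2T^TI_t$. The stable subsystem is now the fast one, and its steady state is $V=-\omega$, $I_t=(\mathcal L-[\mu])V$. The reduced matrix is $-T^T(\mathcal L-[\mu])T$, which is negative definite on $\mathbf 1^\perp$ because $\theta<1$. The linearization is therefore exponentially stable for small $\varepsilon$. ∎
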